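# Universal Hedge: Optimal Competitive Ratios against the Best Learning Rate in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Rooij, van Erven, Grünwald and Koolen (2014) asked for a "Universal Hedge" algorithm, whose regret on every sequence is within a constant factor of the actual regret of Hedge with the best fixed learning rate. We determine the best possible factor up to logarithms. With $K$ experts and $T$ rounds it is $\tilde\Theta(\min\{\sqrt K\,T^{1/4},\sqrt T\})$, and it is $\tilde\Theta(T^{1/4})$ if finite learning rates are capped at one. We then show that the polynomial price disappears when a learning rate is judged by the largest regret it has had so far. For this benchmark and capped rates, the optimal factor is $\Theta(\log\log K/\log\log\log K)$, with no additive term depending on the horizon or the learning rate. The algorithm balances the stability and penalty of a distribution over learning rates. It extends to follow-the-regularized-leader with any regularizer, where it attains the optimal factor $\Theta(\log n/\log\log n)$ for $n$ candidate rates.

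## 1 Introduction

In prediction with expert advice, a learner picks a distribution $w_t$ over $K\ge2$ experts and then observes losses $\ell_t\in[0,1]^K$. With $L_t=\sum_{s\le t}\ell_s$, its regret is
$$R_T=\sum_{t=1}^T\langle w_t,\ell_t\rangle-\min_iL_{T,i}.$$
The Hedge algorithm (Littlestone and Warmuth, 1994; Freund and Schapire, 1997) plays $w_{t,i}\propto\exp(-\eta L_{t-1,i})$. It is follow-the-regularized-leader (FTRL) with the entropic regularizer. We index learning rates by $\beta=1/\eta$ and write $R_T(\beta)$ for the regret of Hedge, which is always nonnegative. The value $\beta=0$ denotes follow-the-leader (FTL), which plays uniformly over the current leaders.

Standard tunings minimize an upper bound on $R_T(\beta)$. On a given sequence, the actual regret can be far smaller at another rate. De Rooij et al. (2014, Section 6.1) therefore asked whether one algorithm can always stay within a constant factor of $\inf_\beta R_T(\beta)$. Their FlipFlop algorithm achieves this for $\beta=0$ while keeping a worst-case guarantee.

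To our knowledge, the strongest published result is the LLR algorithm of Koolen, van Erven and Grünwald (2014). It achieves a factor $O(\ln K\,\ln^{1+\epsilon}(1/\eta))$ for $\eta$ between a data-dependent lower limit and $1$, and a constant factor for $\eta=\infty$. It does not cover the remaining rates.

Our starting point is the work of Ito, Tsuchiya and Honda (2024). They study the choice of learning rate through competitive analysis, and show that equating the observed stability and penalty terms in each round is optimal up to a constant. Their benchmark is a regret bound whose coefficients are treated as a fixed input. We carry their competitive viewpoint, and their use of the observed penalty, over to actual regret, where each learning rate generates its own trajectory. Further related work is discussed in Appendix A.

### 1.1 Main contribution

For a set $\mathcal B$ of rates, define the competitive ratio
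$$\mathrm{CR}(K,T;\mathcal B)=\inf_{\text{learner}}\ \sup_{\ell_{1:T}}\ \frac{R_T}{1+\inf_{\beta\in\mathcal B}R_T(\beta)} .$$
The learner may know $T$. We consider the set of all rates, $\mathcal B_{\rm all}=[0,\infty)$, and the capped rates, $\mathcal B_{\rm cap}=\{0\}\cup[1,\infty)$. The latter correspond to $\eta\in(0,1]\cup\{\infty\}$.

**Theorem 1.** *For all $K,T\ge2$,*
$$\mathrm{CR}(K,T;\mathcal B_{\rm all})=\Omega\big(\min\{\sqrt K\,T^{1/4},\sqrt T\}\big),\qquad \mathrm{CR}(K,T;\mathcal B_{\rm cap})=\Omega(T^{1/4}).$$

Thus Universal Hedge does not exist as originally requested. For $K\ge\sqrt T$, the trivial ratio implied by the worst-case regret bound is already optimal up to logarithms. Both lower bounds are nearly attained.

**Theorem 2.** *Let $K,T\ge 2$, $\Lambda=\ln(KT)$ and $S=\sqrt{T\Lambda}$. Then*
$$\mathrm{CR}(K,T;\mathcal B_{\rm all})=O\big(\min\{\sqrt{(K+\Lambda^2)S},\,S\}\big),\qquad \mathrm{CR}(K,T;\mathcal B_{\rm cap})=O(\Lambda\sqrt S).$$

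Theorems 1 and 2 differ by a factor $O(\Lambda^{5/4})$, which we do not close.

The lower bound for capped rates uses a comparator whose regret becomes large and later returns to zero. This suggests judging a rate by its *peak regret*
$$\bar R_T(\beta)=\max_{t\le T}R_t(\beta).$$
For this benchmark we determine the ratio up to a universal constant. Put
$$\rho(n)=\frac{\ln n}{\ln(1+\ln n)}\ge1 \qquad(n\ge2).$$

**Theorem 3.** *There is a constant $c>0$ such that, for all sufficiently large $K$, every $A\ge0$ and every learner, some finite loss sequence satisfies*
$$R_T> c\,\frac{\ln\ln K}{\ln\ln\ln K}\,\inf_{\beta\ge1}\bar R_T(\beta)+A .$$

**Theorem 4.** *Let $n_K=9\lceil\ln K\rceil^2$. There is a learner, not given $T$, such that for every loss sequence and every $T$,*
$$R_T\le700\,\rho(n_K)\,\max\Big\{\ln n_K,\ \inf_{\beta\in\mathcal B_{\rm cap}}\bar R_T(\beta)\Big\}.$$

The right-hand side is nondecreasing in $T$, so it also bounds the learner's own peak regret. For each fixed $K$, a constant-factor Universal Hedge therefore exists in this sense, and it covers arbitrarily small $\eta$.

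Lemmas 1 and 3 below give $\bar R_T(\beta)\le R_T(\beta)+\beta\ln K$. Hence Theorem 4 also competes with the *final* regret of every $\eta\le1$ whose final regret is at least $(\ln K)/\eta$. There it replaces the factor $\ln K\,\ln^{1+\epsilon}(1/\eta)$ of LLR by $O(\rho(n_K))$.

**Table 1.** Optimal competitive ratios.

| Base algorithm | Rates | Benchmark | Ratio |
|---|---|---|---|
| Hedge | all | final regret | $\tilde\Theta(\min\{\sqrt K\,T^{1/4},\sqrt T\})$ |
| Hedge | capped | final regret | $\tilde\Theta(T^{1/4})$ |
| Hedge | capped | peak regret | $\Theta(\ln\ln K/\ln\ln\ln K)$ |
| General FTRL | any $n$ rates | peak regret | $\Theta(\ln n/\ln\ln n)$ |

### 1.2 Application: arbitrary regularizers

The main step of our analysis uses no property of the entropy. It applies to the general setting of Section 2, where the regularizer need not be bounded or strongly convex.

**Theorem 5.** *For any FTRL family and any rates $\beta_1<\dots<\beta_n$ with $n\ge2$, there is a learner that satisfies, for all $T$,*
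$$R_T\le48\,\rho(n)\max\Big\{\ln n,\ \min_j\bar R_T(\beta_j)\Big\}.$$
*The factor $\rho(n)$ is optimal up to a universal constant, even if an arbitrary additive function of $n$ is allowed.*

By comparison, treating the $n$ rates as ordinary experts gives an additive overhead of order $\sqrt{T\ln n}$, even when the best rate has bounded regret.

## 2 Problem Setup

Let $\mathcal X$ be a convex set, let $f_t:\mathcal X\to[0,1]$ be convex losses, and let $\psi:\mathcal X\to[0,\infty)$ have minimum $0$. For $\beta\ge0$ define
$$M_t(\beta)=\min_{x\in\mathcal X}\Big\{\sum_{s\le t}f_s(x)+\beta\psi(x)\Big\}.$$
We assume these minima are attained. FTRL plays a minimizer $x_t^\beta$ for $M_{t-1}(\beta)$, and regret is measured against $M_t(0)$. Define the *stability* and the *penalty* by
$$z_t(\beta)=f_t(x_t^\beta)-M_t(\beta)+M_{t-1}(\beta),\qquad P_t(\beta)=M_t(\beta)-M_t(0),$$
and let $Z_t(\beta)=\sum_{s\le t}z_s(\beta)$. For Hedge, $z_t$ is the mixability gap of van Erven et al. (2011).

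**Lemma 1.** *We have $R_t(\beta)=Z_t(\beta)+P_t(\beta)$, $z_t(\beta)\in[0,1]$ and $|P_t(\beta)-P_{t-1}(\beta)|\le1$. Moreover, $P_t(\beta)$ is nonnegative and nondecreasing in $\beta$.*

Proofs not given in the main text are in the appendices.

Our learners choose a distribution $q_t$ over rates and play the $q_t$-average of the points $x_t^\beta$. By convexity and Lemma 1,
$$R_t-R_{t-1}\le\langle q_t,\ z_t+P_t-P_{t-1}\rangle. \tag{1}$$
Summing over rounds $s,\dots,e$ and using $P_{s-1}\ge0$ gives
$$R_e-R_{s-1}\le\underbrace{\sum_{t=s}^e\langle q_t,z_t\rangle}_{\text{stability}}+\underbrace{\sum_{t=s}^{e-1}\langle q_t-q_{t+1},P_t\rangle+\langle q_e,P_e\rangle}_{\text{penalty}}. \tag{2}$$
Since $P_t$ is monotone in $\beta$, a change of distribution is costly only when it moves mass toward smaller $\beta$.

**Definition 1.** Let $V_t(\beta)=\max\{Z_t(\beta),\max_{s\le t}P_s(\beta)\}$. A rate $\beta$ is *alive at level $B$* in round $t$ if $V_{t-1}(\beta)\le B$.

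The quantity $V_t(\beta)$ is nondecreasing in $t$ and at most $\bar R_t(\beta)$. It uses the observed penalty, which can be much smaller than the worst-case value $\beta\sup\psi$.

## 3 Balancing Stability and Penalty over Learning Rates

Suppose $q_t$ is obtained by multiplicative weights on the costs $z_t$, restricted to the rates alive at level $B$. With an aggressive step size, the usual analysis bounds the stability in (2) by $O(B)$ and the penalty by $O(B\ln n)$. We remove this imbalance by distorting the cumulative distribution function, so that the two per-round bounds agree.

**Matching phase.** The input is a list $\beta_1<\dots<\beta_k$ with $k\le n$, a level $B\ge2\ln n$, and a starting round $s$. Set
$$m=\ln n,\qquad\lambda=\frac mB\le\frac12,\qquad g(u)=\frac{\ln(1+mu)}{\ln(1+m)}.$$
In rounds $t=s,s+1,\dots$, as long as some listed rate is alive at level $B$, do the following.

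1. Compute $v_{t,j}=\mathbf 1[V_{t-1}(\beta_j)\le B]\prod_{t'=s}^{t-1}(1-\lambda z_{t'}(\beta_j))$ and $W_t=\sum_jv_{t,j}$.
2. Compute $u_{t,j}=\sum_{i\le j}v_{t,i}/W_t$, with $u_{t,0}=0$.
3. Use the distribution $q_{t,j}=g(u_{t,j})-g(u_{t,j-1})$.

**Lemma 2.** *If rounds $s,\dots,e$ belong to the matching phase, then $R_e-R_{s-1}\le12\rho(n)B$.*

*Proof.* Some rate is alive in round $e$. Since $1-x\ge \exp(-2x)$ on $[0,1/2]$, its weight is at least $\exp(-2\lambda B)=n^{-2}$. Let $\kappa_t=W_t/W_{t+1}\ge1$ for $s\le t<e$. As $W_s\le n$,
$$\sum_{t=s}^{e-1}\ln\kappa_t\le3\ln n. \tag{3}$$

*Stability.* We have $W_{t+1}\le W_t-\lambda\langle v_t,z_t\rangle$, so $\lambda\langle v_t,z_t\rangle/W_t\le\ln\kappa_t$. Since $g'\le m/\ln(1+m)$,
$$\langle q_t,z_t\rangle\le\frac{m}{\ln(1+m)}\cdot\frac{\ln\kappa_t}{\lambda}=B\,\frac{\ln\kappa_t}{\ln(1+m)}. \tag{4}$$

*Penalty.* Every rate in the support of $q_t$ has $P_{t-1}\le B$ and $P_t\le B+1$. Hence (1) and (2) remain true with $P_t$ replaced by $\hat P_t=\min\{P_t,B+1\}$, which is still nondecreasing in $\beta$.

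Weights never increase, so $u_{t+1,j}\le\kappa_tu_{t,j}$. Therefore
$$g(u_{t+1,j})-g(u_{t,j})\le\frac{\ln\kappa_t}{\ln(1+m)}.$$
Summation by parts now gives
$$\langle q_t-q_{t+1},\hat P_t\rangle=\sum_{j<k}\big(g(u_{t+1,j})-g(u_{t,j})\big)\big(\hat P_t(\beta_{j+1})-\hat P_t(\beta_j)\big)\le(B+1)\frac{\ln\kappa_t}{\ln(1+m)}. \tag{5}$$

Round $e$ contributes at most $1+(B+1)$ to (2). Combining (3)–(5) with $B\ge1$,
$$R_e-R_{s-1}\le3(2B+1)\rho(n)+B+2\le12\rho(n)B.\qquad\square$$

**Proof of Theorem 5.** Run matching phases at levels $B_0,2B_0,4B_0,\dots$, where $B_0=2\ln n$. Phases may be empty.

Let $B$ be the level used in round $T$. If $B>B_0$, every rate has died at level $B/2$, so $B\le2\min_j\bar R_T(\beta_j)$. The levels used so far therefore sum to at most
$$2B\le4\max\{\ln n,\min_j\bar R_T(\beta_j)\}.$$
Lemma 2 gives the upper bound. Optimality is proved in Appendix B.2. $\square$

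## 4 Application: Universal Hedge algorithms

For Hedge, $\psi$ is the Kullback–Leibler divergence from the uniform distribution, and
$$M_t(\beta)=-\beta\ln\Big(\frac1K\sum_ie^{-L_{t,i}/\beta}\Big).$$
We also allow $\beta=\infty$, the uniform strategy, with $M_t(\infty)=\frac1K\sum_iL_{t,i}$ and $z_t(\infty)=0$. Lemmas 1 and 2 remain valid with this rate included.

Let $N=\lceil\ln K\rceil$ and $\gamma=1+1/N\le2$. A *grid point* is an integer power of $\gamma$. Write $w^\beta(L)$ for the Hedge distribution at cumulative loss $L$.

**Lemma 3.** *Let $0<\beta<\infty$.*

*(a) We have $P_t(\beta)\le\beta\ln K$ and*
$$z_t(\beta)=\frac1\beta\int_0^1(1-s)\operatorname{Var}_{w^\beta(L_{t-1}+s\ell_t)}(\ell_t)\,ds\le\frac1{8\beta}.$$

*(b) If $\beta/\gamma\le\beta'\le\beta$, then $z_t(\beta')\le6z_t(\beta)$.*

*(c) We have $R_T(0)\le K\big(R_T(\beta)+T\beta\ln K\big)$.*

*(d) If $\beta\ge2KP_t(\beta)$, then $P_t(\infty)\le2P_t(\beta)$.*

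### 4.1 Peak regret

At level $B$ we use two sets of rates:

- The *low block* consists of the grid points in $[1,B/N^2]$.
- The *high block* consists of the grid points in $(B/N^2,2KB]$, together with $0$ and $\infty$.

Since $\ln\gamma\ge1/(2N)$ and $\ln(2KN^2)\le3N$, the high block has at most $3+6N^2\le n_K$ elements. Lemma 2 will handle it. The low block grows with $B$, but its penalties decay geometrically, so multi-scale weights suffice.

**Multi-scale phase.** Let $\beta_j$ range over the low block. Put $\lambda_j=1/(2N\beta_j)\le1/2$ and start in round $s$ with $q_{s,j}\propto\beta_j$. As long as some rate of the block is alive at level $B$, use $q_t$ and update
$$q_{t+1,j}=q_{t,j}\exp\big(\lambda_j(\mu_t-z_t(\beta_j))\big).$$
Here $\mu_t\in[0,1]$ makes the weights sum to one. It exists by continuity.

**Lemma 4.** *If $B\ge1$ and rounds $s,\dots,e$ belong to the multi-scale phase, then $R_e-R_{s-1}\le17B$.*

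*Proof.* A geometric sum gives $\sum_j\beta_j\le(N+1)B/N^2\le2B/N$. Hence $q_{s,j}\ge N\beta_j/(2B)$. Take $j$ alive in round $e$. From $q_{e,j}\le1$ we get
$$\sum_{t=s}^{e-1}\mu_t\le B+2N\beta_j\ln\frac{2B}{N\beta_j}\le3B .$$

Applying $\exp(x)\ge1+x$ to the update in both directions yields, for every $i$,
$$q_{t+1,i}\,(z_t(\beta_i)-\mu_t)\le\frac{q_{t,i}-q_{t+1,i}}{\lambda_i},\qquad q_{t+1,i}\ge q_{t,i}(1-\lambda_iz_t(\beta_i))\ge\frac{q_{t,i}}2 .$$
Sum the first inequality over $i$ and $t$, and use $1/\lambda_i\le2B$. This gives $\sum_{t=s}^{e-1}\langle q_{t+1},z_t\rangle\le5B$. The second inequality then gives $\sum_{t=s}^{e-1}\langle q_t,z_t\rangle\le10B$.

Since $0\le P_t(\beta_i)\le N\beta_i=1/(2\lambda_i)$, the second inequality also gives
$$\langle q_t-q_{t+1},P_t\rangle\le\tfrac12\langle q_t,z_t\rangle.$$
Round $e$ contributes at most $1+B$ to (2). The total is at most $16B+1\le17B$. $\square$

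**Proof of Theorem 4.** Start at level $B_0=2\ln n_K$. At each level, run the multi-scale phase on the low block, then the matching phase on the high block with $n=n_K$, and then double the level. By Lemmas 2 and 4, level $B$ adds at most $29\rho(n_K)B$ to the regret.

Fix $\beta\in\mathcal B_{\rm cap}$ and a level $B\ge6\bar R_T(\beta)$. One of the two blocks contains a rate $\beta'$ with $V_T(\beta')\le B$:

- If $\beta=0$, take $\beta'=0$.
- If $1\le\beta\le2KB$, take the largest grid point $\beta'\le\beta$, and apply Lemma 3(b) and the monotonicity of $P_t$.
- If $\beta>2KB$, take $\beta'=\infty$ and apply Lemma 3(d).

The learner therefore does not pass this level by round $T$. Its last level is at most $\max\{B_0,12\bar R_T(\beta)\}$, and the levels sum to at most twice that value. Since $2\cdot29\cdot12\le700$, the theorem follows. $\square$

### 4.2 Final regret

For final regret, a rate cannot be discarded because of a temporarily large penalty. We instead move only toward larger $\beta$, so that only the last penalty term in (2) is paid.

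**Proof of Theorem 2.** Let $\beta_0=0$, and let $\beta_1<\dots<\beta_n$ be the grid points in $[1/(2TN),2T]$. Then $n=O(\Lambda^2)$, $\beta_1\le1/(TN)$ and $\beta_n\ge T$.

Put $K'=K$ for $\mathcal B_{\rm all}$ and $K'=1$ for $\mathcal B_{\rm cap}$. Write $\mathrm{OPT}=\inf_{\beta\in\mathcal B}R_T(\beta)$. For a parameter $r\ge1$, set budgets $\theta_0=2K'r$ and $\theta_j=6r$ for $j\ge1$.

*Step 1: a monotone sweep.* Algorithm $\mathsf A$ uses in round $t$ the smallest index $j_t$ with $Z_{t-1}(\beta_{j_t})\le\theta_{j_t}$. Such an index exists because $Z_T(\beta_n)\le1/8$. The sequence $j_t$ is nondecreasing, and the stability paid at index $j$ is at most $\theta_j+1$. By (2),
$$R_T^{\mathsf A}\le\sum_{j=0}^n(\theta_j+1)+P_T(\beta_{j_T}).$$

Suppose $\mathrm{OPT}<r$. Choose $\beta\in\mathcal B$ with $R_T(\beta)<r$, and let $j$ be the largest index with $\beta_j\le\beta$. Then $Z_T(\beta_j)\le\theta_j$. This follows from Lemma 3(c) if $j=0$ and $\beta>0$, and from Lemma 3(b) if $1\le j<n$. The cases $\beta=0$ and $j=n$ are immediate.

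Thus $j_T\le j$ and $P_T(\beta_{j_T})\le P_T(\beta)<r$. We obtain
$$\mathrm{OPT}<r\quad\Longrightarrow\quad R_T^{\mathsf A}=O((K'+n)r). \tag{6}$$

*Step 2: a worst-case guarantee.* Let $\mathsf B$ be Hedge with $\beta=\sqrt{T/\ln K}$. Its regret is $O(S)$ by Lemma 3(a). We combine $\mathsf A$ and $\mathsf B$ by the Prod method of Even-Dar et al. (2008) and Sani et al. (2014), whose short analysis we include.

Let $d_t\in[-1,1]$ be the loss of $\mathsf A$ minus that of $\mathsf B$. Set
$$\lambda=\tfrac12\sqrt{(\ln T)/T},\qquad\omega_1=\lambda,\qquad\omega_{t+1}=\omega_t(1+\lambda d_t).$$
Give $\mathsf B$ the weight $p_t=\omega_t/(1+\omega_t)$. Then $1+\omega_{t+1}=(1+\omega_t)(1+\lambda p_td_t)$, so
$$R_T=R_T^{\mathsf A}-\sum_tp_td_t\le R_T^{\mathsf A}+1-\frac{\ln(1+\omega_{T+1})}\lambda .$$
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have $\ln\omega_{T+1}\ge\ln\lambda+\lambda\sum_td_t-\lambda^2T$. Consequently,
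$$R_T\le R_T^{\mathsf A}+1,\qquad R_T\le R_T^{\mathsf B}+1+\frac{\ln(1/\lambda)}\lambda+\lambda T=O(S). \tag{7}$$

*Step 3: balancing.* By (7), the ratio is always $O(S)$, which suffices when $S\le K'+n$. Otherwise take $r=\sqrt{S/(K'+n)}$. By (6) and (7), the ratio is $O((K'+n)r)$ when $\mathrm{OPT}<r$, and $O(S/r)$ when $\mathrm{OPT}\ge r$. Both are $O(\sqrt{(K'+n)S})$. $\square$

## References

- S. Banerjee, A. Bhatt and C. L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.
- A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
- S. Bubeck, M. B. Cohen, J. R. Lee and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SODA*, 2019.
- S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Online auctions and multi-scale online learning. *EC*, 2017.
- T. van Erven, P. Grünwald, W. M. Koolen and S. de Rooij. Adaptive Hedge. *NeurIPS*, 2011.
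- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- S. Ito, T. Tsuchiya and J. Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. *COLT*, 2024.
- W. M. Koolen, T. van Erven and P. Grünwald. Learning the learning rate for prediction with expert advice. *NeurIPS*, 2014.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- S. de Rooij, T. van Erven, P. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
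- A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

## A Additional Related Work

**Competing with actual regret.** FlipFlop and LLR both exploit the fact that the cumulative mixability gap is nondecreasing. LLR also uses a geometric grid, budgets for the gaps, and a comparison of gaps at nearby rates. We borrow these devices, and Lemma 3(b) is a comparison of the same kind on a finer grid. Banerjee et al. (2024) compete with the smaller of the regret of FTL and a given worst-case bound, within a factor $e/(e-1)$. They also prove a lower bound of $1.43$ for that problem.

**Switching costs.** Bounding the movement of multiplicative weights by their loss goes back to Blum and Burch (2000); see also Geulen et al. (2010). In our setting that argument gives a factor $O(\ln n)$. The improvement to $\rho(n)$ uses the ordering of the penalties and the matching of (4) with (5). The update in Lemma 4 is the weighted-entropy update known from multi-scale experts and metrical task systems (Bubeck et al., 2017, 2019).

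**Lower bounds.** Even-Dar et al. (2008) study the tension between tracking the best expert and tracking the average, which also underlies our $T^{1/4}$ bound. The binary search in Appendix B.1 is the classical adversary for threshold functions (Littlestone, 1988), applied to the learning rate.

## B Lower Bounds on the Competitive Ratio

Both constructions are distributions over loss sequences that do not depend on the learner. They therefore also apply to the expected regret of randomized learners.

We use three standard facts about a simple random walk started at $a$ and stopped at $0$ or $D$. It reaches $D$ with probability $a/D$. Its expected duration is at most $aD$. It visits each interior state at most $2a$ times in expectation.

### B.1 Proof of Theorem 1

Both ratios are at least $1/4$. To see this, give loss $1$ in the first round to every expert except one of least expected weight, and use zero losses afterwards. We may therefore ignore the cases where the claimed bounds are below an absolute constant.

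Let $D=\lfloor\sqrt T\rfloor$, let $k\ge2$ be even with $k\le\min\{K,D\}$, and let $a=\lfloor\sqrt{kD}/20\rfloor\ge1$. Split the experts into $k$ classes whose sizes differ by a factor of at most $2$. Experts in one class always have equal losses.

Let $\Gamma$ be large. Below, $o(1)$ refers to $\Gamma\to\infty$ with all other parameters fixed. The candidate rates are $\beta_j=\Gamma^{-2j}$, where $j$ lies in an interval $J$ that starts as $\{1,\dots,2^{ak/2}\}$.

**Construction.** There are $a$ cycles. Each starts with all classes tied and *active*, and begins with $k/2$ *kicks*.

For a kick, let $c$ be the first active class, let $j_0$ be the last index of the lower half of $J$, and put $\theta=\Gamma^{-2j_0-1}$. The kick takes three rounds.

1. Class $c$ has loss $0$, and all others have loss $\theta$.
2. A uniformly random active class $I$ has loss $1$. The other active classes have loss $0$, and inactive classes have loss $2/k$. Class $I$ then becomes inactive. If $I=c$, which we call a *hit*, replace $J$ by its lower half. Otherwise replace it by its upper half.
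3. Class $c$ has loss $\theta$, and all others have loss $0$.

After the kicks, let $x$ be the vector of gaps to the leaders. It is $0$ on active classes and lies in $[1,2]$ on inactive ones.

The cycle ends with *return rounds*. Start a simple random walk $\xi$ at $4$, and for each step $\sigma=\pm1$ use the loss vector $\frac12\mathbf 1+\sigma x/4$. The gap vector is then $\xi x/4$. If $\xi$ reaches $0$, all classes are tied and the cycle is complete. If it reaches $D$, the whole construction stops.

Truncate the sequence at $T$ rounds, or pad it with zeros. Let $E$ be the event that the $a$ cycles are not all completed within $T$ rounds. The expected untruncated length is at most $a(3k/2+4D)\le6aD$. A union bound and Markov's inequality give
$$\Pr[E]\le\frac{4a}D+\frac{6aD}T\le\frac{10a}D\le\frac12 .$$

Sample in advance all $a$ walks and, for each of the $ak/2$ kicks, the rank of $I$ among the active classes. The event $E$ depends only on the walks. The total number $H$ of sampled hits depends only on the ranks. Hence they are independent, and $\mathbf E H\le(ak/2)(2/k)=a$.

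**The learner.** The smallest cumulative loss equals half the number of return rounds, up to $o(1)$. Given the past, every expert has expected loss $1/2$ in a return round, and at least $1/k$ in the second round of a kick. All kicks are played outside $E$, so
$$\mathbf ER_T\ge\frac1k\cdot\frac{ak}2\cdot\frac12-o(1)=\frac a4-o(1). \tag{8}$$

**All rates.** Outside $E$, all experts finish tied. The uniform strategy then has regret $0$, so $\inf_\beta R_T(\beta)=0$ by letting $\beta\to\infty$.

On $E$, take any $j^*$ in the final interval $J$ and consider Hedge with rate $\beta_{j^*}\le\Gamma^{-2}$.

- Its loss in the first and third rounds of a kick is $o(1)$.
- In a return round, inactive classes trail by at least $1/4$. Its loss is therefore $1/2+o(1)$.
- In a kick without a hit, $\theta/\beta_{j^*}\ge\Gamma$. In the second round it puts weight $1-o(1)$ on $c$ and loses $o(1)$.
- In a kick with a hit, $\theta/\beta_{j^*}\le1/\Gamma$. In the second round it is asymptotically uniform on the active experts and loses at most $4/k+o(1)$.

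It follows that
$$\bar R_T(\beta_{j^*})\le4H/k+o(1). \tag{9}$$
By independence,
$$\mathbf E\inf_\beta R_T(\beta)\le\frac{10a}D\cdot\frac{4a}k+o(1)\le\frac1{10}+o(1).$$
Together with (8), this gives $\mathrm{CR}(K,T;\mathcal B_{\rm all})\ge a/5$. Taking the largest admissible $k$ proves the first claim.

**Capped rates.** Use $k=2$ and $\theta=0$. Inequality (8) still holds, and the benchmark is still $0$ outside $E$. On $E$ we use $\beta=1$, which gives the inactive class weight at most $2e^{-\xi/4}$ in a return round.

Let $U_{i,y}$ count the visits of the $i$th walk to the interior state $y$. Then
$$R_T(1)\le Y:=\sum_{i=1}^aY_i,\qquad Y_i=1+2\sum_{y\ge1}U_{i,y}e^{-y/4}.$$
From $y$, the walk reaches $0$ before returning to $y$ with probability $1/(2y)$. So $U_{i,y}$ is dominated by a geometric variable of mean $2y$, and $\|U_{i,y}\|_2\le3y$. By Minkowski's inequality, the i.i.d. variables $Y_i\ge1$ have second moment $O(1)$.

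Using $Y\le2\mathbf EY+(Y-\mathbf EY)^2/\mathbf EY$, we get
$$\mathbf E[Y\mathbf 1_E]\le2\,\mathbf EY\,\Pr[E]+\frac{\operatorname{Var}Y}{\mathbf EY}=O(a^2/D+1)=O(1).$$
Hence $\mathrm{CR}(K,T;\mathcal B_{\rm cap})=\Omega(a)=\Omega(T^{1/4})$. $\square$

*Remark.* Inequality (9) holds on every outcome, and its right-hand side has mean at most $4a/k+o(1)$. Compare this with (8) and let $T\to\infty$. With unrestricted rates, the ratio is then $\Omega(K)$ even for peak regret and any additive constant. Theorem 4 therefore needs a cap on the finite learning rates.

### B.2 Proof of Theorem 3 and of optimality in Theorem 5

**Lemma 5.** *Let $r,a\ge1$ be integers. Put $n=(r+1)^r$, $\Gamma=300r^5n^2$ and $\beta_j=a\Gamma^{2j}$ for $1\le j\le n$. If $K\ge\Gamma^{2n}$, there is a random loss sequence of almost surely finite length $\tau$ such that, for every learner,*
$$\mathbf ER_\tau\ge r^2a/2\qquad\text{and}\qquad\mathbf E\min_j\bar R_\tau(\beta_j)\le12ra .$$

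By the lemma, some realization satisfies
$$R_\tau\ge\frac r{48}\min_j\bar R_\tau(\beta_j)+\frac{r^2a}4.$$
The last term can be made arbitrarily large without changing $n$ or $K$. Both $\ln n$ and $\ln\ln\Gamma^{2n}$ are $O(r\ln(r+1))$. Choosing the largest $r$ permitted by $K$ proves Theorem 3. Choosing the largest $r$ permitted by the number of rates, and adding arbitrary rates if needed, proves the optimality claim in Theorem 5.

*Proof of Lemma 5.* Adding a constant to all losses in a round changes none of the regrets, Hedge weights, stabilities or penalties. We may therefore use loss vectors $\pm\mathbf 1_G$ for sets $G$ of experts.

**Passes.** For $1\le j<n$, put
$$D_j=a\Gamma^{2j+1},\qquad G_j=\frac{\Gamma^{2j+1}}{2r},\qquad\mu_j=\frac2{G_j}=\frac{4ra}{D_j}.$$
A *pass of index $j$* splits the experts that have not been discarded into $G_j$ groups, each of size at most $\mu_jK$. The groups are processed in turn.

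For the current group, run a simple random walk $y$ from $a$ until it reaches $0$ or $D_j$. Each step of the walk is the loss of the group's members, and all other experts have loss $0$.

- If the walk reaches $D_j$, the group is discarded and the pass is *aborted*.
- If all $G_j$ walks reach $0$, the pass is *complete*. It has then lowered the cumulative loss of every remaining expert by $a$.

A pass aborts with probability at most $G_ja/D_j=1/(2r)$.

**Search.** Start with $J=\{1,\dots,n\}$ and perform $r$ stages. In a stage, split $J$ into equal consecutive blocks $J_1,\dots,J_{r+1}$. For $i=1,\dots,r$, run a pass of index $\max J_i$. At the first abort, set $J\leftarrow J_i$ and end the stage. If no pass aborts, set $J\leftarrow J_{r+1}$.

At the end, $J=\{j^*\}$. Every complete pass has index below $j^*$. Every aborted pass has index at least $j^*$, and there are at most $r$ of them. Also $\mathbf E\tau<\infty$.

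**The learner.** Each stage completes all its $r$ passes with probability at least $1/2$. At most a fraction $r\mu_1\le1/2$ of the experts is ever discarded. Hence $\mathbf E\min_iL_{\tau,i}\le-r^2a/2$.

The learner's cumulative loss is a martingale with bounded increments, so its mean at time $\tau$ is zero by optional stopping. This proves the first inequality.

**Weights during a pass.** Consider a pass of index $j$ preceded by $b$ complete passes, and thus by at most $r-1$ aborted ones. Throughout this pass:

- every expert has cumulative loss at least $-a(b+r)$;
- members of the current group have cumulative loss in $[-a(b+r)+y,\ -ab+D_j]$;
- all other remaining experts, at least $K/2$ in number, have cumulative loss at most $-ab$.

Since $\beta_i\ge ra$, Hedge with rate $\beta_i$ gives the current group total weight at most
$$2\mu_je^{(ra-y)/\beta_i}\le6\mu_je^{-y/\beta_i}. \tag{10}$$
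The same bound holds along the segment between two consecutive cumulative loss vectors.

**Penalty of $\beta_{j^*}$.** Exclude the discarded experts, and also the current group if its pass has index at least $j^*$. This excludes at most $r$ groups, whose total fraction is at most $r\mu_{j^*}\le1/2$.

Substitute the uniform distribution on the other experts into the minimum defining $M_t(\beta_{j^*})$. Its divergence from the uniform distribution on all experts is at most $2r\mu_{j^*}$. Its average gap to the leader is at most $ra+2\mu_jD_j=9ra$. Thus, for every $t\le\tau$,
$$P_t(\beta_{j^*})\le9ra+2r\mu_{j^*}\beta_{j^*}=9ra+\frac{8r^2a}\Gamma\le10ra. \tag{11}$$

**Stability of $\beta_{j^*}$.** The index $j^*$ depends on the whole sequence, so we control all candidates at once. For $p\le r^2$ and $i\le n$, we define an error $\varepsilon_{p,i}\ge0$. It is zero if there is no $p$th pass. Otherwise, condition on the history before that pass, which determines its index $j$.

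*Case $j<i$.* Let $\varepsilon_{p,i}$ be the stability accumulated by $\beta_i$ during the pass. The variance of $\pm\mathbf 1_G$ is at most the weight of $G$. By Lemma 3(a) and (10), each round therefore contributes at most $3\mu_j/\beta_i$. Hence
$$\mathbf E\varepsilon_{p,i}\le G_j\cdot aD_j\cdot\frac{3\mu_j}{\beta_i}=\frac{6aD_j}{\beta_i}\le\frac{6a}\Gamma .$$

*Case $j\ge i$.* Let $\varepsilon_{p,i}$ be the absolute value of the total loss of Hedge with rate $\beta_i$ during the pass. No expert's cumulative loss falls by more than $a$ in a pass, so neither does $M_t(\beta_i)$. The accumulated stability is therefore at most $a+\varepsilon_{p,i}$.

The loss of Hedge is a martingale whose increments are bounded by (10). Counting the expected visits to each state gives
$$\mathbf E\varepsilon_{p,i}^2\le G_j\cdot2a\sum_{y\ge1}36\mu_j^2e^{-2y/\beta_i}\le72a\mu_j\beta_i\le\frac{288ra^2}\Gamma .$$

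In both cases $\mathbf E\varepsilon_{p,i}\le17a\sqrt{r/\Gamma}$. The choice of $\Gamma$ then gives $\sum_{p,i}\mathbf E\varepsilon_{p,i}\le a$. At most $r$ passes have index at least $j^*$, so on every outcome
$$Z_\tau(\beta_{j^*})\le ra+\sum_{p,i}\varepsilon_{p,i}.$$
Adding (11), we conclude that $\mathbf E\bar R_\tau(\beta_{j^*})\le ra+a+10ra\le12ra$. $\square$

## C Omitted Proofs in Sections 2 and 4

### C.1 Proof of Lemma 1

The identity follows by telescoping, since $M_0(\beta)=0$. Nonnegativity of $f_t$ and substitution of $x_t^\beta$ into the minimum defining $M_t(\beta)$ give
$$0\le M_t(\beta)-M_{t-1}(\beta)\le f_t(x_t^\beta)\le1 .$$
This shows $z_t(\beta)\in[0,1]$. Applying it at $\beta$ and at $0$ shows $|P_t(\beta)-P_{t-1}(\beta)|\le1$. Finally, $M_t(\beta)$ is nondecreasing in $\beta$ because $\psi\ge0$. $\square$

### C.2 Proof of Lemma 3

**(a)** The penalty bound follows from $\psi\le\ln K$. The function
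$$s\mapsto-\beta\ln\sum_i\exp\big(-(L_{t-1,i}+s\ell_{t,i})/\beta\big)$$
has first derivative $\langle w,\ell_t\rangle$ and second derivative $-\operatorname{Var}_w(\ell_t)/\beta$, where $w=w^\beta(L_{t-1}+s\ell_t)$. Taylor's formula gives the integral, and the variance is at most $1/4$.

**(b)** Let $\kappa=\beta/\beta'\in[1,\gamma]$. For any $L$, write $w=w^\beta(L)$ and $w'=w^{\beta'}(L)$. By convexity, $\sum_jw_j^\kappa\ge K^{1-\kappa}$. Hence
$$w_i'=\frac{w_i^\kappa}{\sum_jw_j^\kappa}\le K^{\kappa-1}w_i\le e\,w_i .$$
Since $\operatorname{Var}_w(\ell)=\min_c\sum_iw_i(\ell_i-c)^2$, we get $\operatorname{Var}_{w'}(\ell)\le e\operatorname{Var}_w(\ell)$. Part (a) then gives $z_t(\beta')\le\kappa e\,z_t(\beta)\le6z_t(\beta)$.

**(c)** Let $\Delta_t=L_t-(\min_iL_{t,i})\mathbf 1\ge0$ and $w_t^\beta=w^\beta(L_{t-1})$. Then
$$R_T(\beta)=\sum_t\langle w_t^\beta,\Delta_t-\Delta_{t-1}\rangle .$$
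We have $\langle w_t^0,\Delta_{t-1}\rangle=0$ and $\langle w_t^\beta,\Delta_{t-1}\rangle\le P_{t-1}(\beta)\le\beta\ln K$. Each leader has Hedge weight at least $1/K$, so $w_t^0\le Kw_t^\beta$ coordinatewise. Therefore
$$R_T(0)\le K\sum_t\langle w_t^\beta,\Delta_t\rangle\le K\big(R_T(\beta)+T\beta\ln K\big).$$

**(d)** We have
$$\frac1K\sum_i\big(1-e^{-\Delta_{t,i}/\beta}\big)=1-e^{-P_t(\beta)/\beta}\le\frac{P_t(\beta)}\beta\le\frac1{2K}.$$
Each summand is nonnegative and hence at most $1/2$, so $\Delta_{t,i}/\beta\le\ln2$. On $[0,\ln 2]$ we have $u\le2(1-e^{-u})$. Thus
$$P_t(\infty)=\frac1K\sum_i\Delta_{t,i}\le2P_t(\beta).\qquad\square$$
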